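# A Short Proof of Consistency for Covariate-Adjusted Tensor Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CATCH method of Pan, Mai and Zhang (2019) predicts a class label from a high-dimensional tensor and a few covariates. Its main guarantee is that it selects exactly the discriminative entries and estimates their coefficients uniformly well. We prove this guarantee from one application of Bernstein's inequality and one linear identity. The argument needs no concentration theory for tensors and no perturbation analysis of the inverse covariance matrix on the support. It uses fewer assumptions and gives a smaller failure probability. It also improves the bound on the excess classification error from order $\lambda^{1/3}$ to order $\lambda^{1/2}$, where $\lambda$ is the tuning parameter. Finally, we make the unspecified constant in the original range of $\lambda$ explicit, and show that for three classes it must depend on the signal strength.

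**Key Words:** Discriminant analysis; group lasso; primal–dual witness; tensor data; variable selection.

# 1 Introduction

In brain imaging and related fields, each subject is described by a large array of measurements together with a handful of covariates. One wishes to classify the subjects and to locate the entries that matter. Pan, Mai and Zhang (2019) proposed the CATCH method for this purpose. Their main result, Theorem 2, gives exact variable selection and an entrywise error bound. Their Theorem 3 compares the resulting classifier with the Bayes rule.

The existing proof faces three difficulties. First, the covariance estimate is a Kronecker product, for which tensor-specific deviation inequalities are developed. Second, the error from covariate adjustment is tracked through several expansions. Third, the optimality conditions are solved by inverting a random matrix of growing size. Sections F and G of the supplement to that paper handle these issues with twelve lemmas, two propositions taken from Mai, Yang and Zou (2019), and a further argument of the latter authors for the classification error.

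In this article, we avoid each difficulty.

1. An entry of a mode-wise covariance estimate is an average of entries of the ordinary residual covariance matrix. Averaging cannot increase the largest error.
2. Class means and covariate effects form one regression with a fixed number of regressors. A single second-moment matrix therefore controls all the preliminary estimates.
3. When the optimality conditions are written with the population covariance, all sampling error falls into one remainder. The assumed upper bound on $\lambda$ keeps the $\ell_1$ norm of the estimate comparable to that of the truth, so entrywise bounds control this remainder.

These steps rely on established ideas. Solving the problem on the true support and then checking optimality is the primal–dual witness method (Wainwright 2009), used for group penalties by Bach (2008) and Obozinski et al. (2011). The closest earlier proofs, those of Pan et al. (2019) and Mai et al. (2019), also follow this method. Working with a population Hessian and a remainder is familiar from Ravikumar et al. (2011); see also Lee et al. (2015). Pairing an entrywise covariance bound with the $\ell_1$ norm of a discriminant direction appears in Cai and Liu (2011). Our classification bound is a log-odds form of the usual plug-in inequality (Devroye et al. 1996, Chapter 2). For a different estimator with vector predictors, Gaynanova et al. (2016) prove selection consistency under a stronger irrepresentable condition, and Gaynanova and Kolar (2015) obtain sharp sample size requirements. Our contribution is the reduction of the CATCH theory to two short lemmas, with Bernstein's inequality as the only outside probabilistic result.

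Sections 2 and 3 recall the model and the estimator. Section 4 states the results and derives the original theorems from them, and Section 5 is a brief discussion. Appendix A verifies an example. The complete proofs are in Appendices B and C.

## 1.1 Some notation

For a matrix $P$, let $\|P\|_{\max}=\max_{i,j}|P_{ij}|$ and $\|P\|_\infty=\max_i\sum_j|P_{ij}|$. Write $V_{j\cdot}$ for row $j$ of a matrix $V$, and $V_{\mathcal D}$ for the rows in a set $\mathcal D$. With $\|\cdot\|$ the Euclidean norm, put
$$|V|_\infty=\max_j\|V_{j\cdot}\|,\qquad |V|_1=\sum_j\|V_{j\cdot}\|.$$
The triangle inequality gives
$$|PV|_\infty\le\|P\|_\infty|V|_\infty,\qquad |PV|_\infty\le\|P\|_{\max}|V|_1. \tag{1.1}$$
For a tensor $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_M}$, set $p=\prod_mp_m$ and $p_{-m}=p/p_m$. Its mode-$m$ matricization is the $p_m\times p_{-m}$ matrix $\mathbf X_{(m)}$.

# 2 The CATCH Model

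Let $Y\in\{1,\dots,K\}$ be the label, with $\Pr(Y=k)=\pi_k$. Let $U\in\mathbb R^q$ be the covariates and $x=\mathrm{vec}(\mathbf X)$. In vector form, the model is
$$U\mid(Y=k)\sim N(\phi_k,\Psi),\qquad x=\mu_Y+\alpha U+e,\qquad e\sim N(0,\Sigma). \tag{2.1}$$
Here $e$ is independent of $(Y,U)$, and $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$ is positive definite. Define
$$\beta_k=\Sigma^{-1}(\mu_k-\mu_1),\qquad\gamma_k=\Psi^{-1}(\phi_k-\phi_1),\qquad a_k=\log\frac{\pi_k}{\pi_1}-\frac12\gamma_k^\intercal(\phi_k+\phi_1).$$
A ratio of normal densities shows that the posterior log-odds of class $k$ against class 1 are
$$\ell_k=a_k+\gamma_k^\intercal U+\beta_k^\intercal v_k,\qquad v_k=x-\alpha U-\tfrac12(\mu_k+\mu_1). \tag{2.2}$$
The Bayes rule maximizes $\ell_k$ over $k$. We denote its error rate by $R$.

Let $\beta=(\beta_2,\dots,\beta_K)$ and $\delta=(\mu_2-\mu_1,\dots,\mu_K-\mu_1)$, so that $\Sigma\beta=\delta$. The discriminative set is $\mathcal D=\{j:\beta_{j\cdot}\ne0\}$. Its size is $d$, with $1\le d<p$.

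# 3 Estimation Procedure

Put $G=(1\{Y=1\},\dots,1\{Y=K\},U^\intercal)^\intercal$ and $\Theta=(\mu_1,\dots,\mu_K,\alpha)$. Then (2.1) reads $x=\Theta G+e$. Given $n$ independent observations, CATCH estimates $\alpha$ by regression after centering within classes, and sets $\hat\mu_k=\bar x_k-\hat\alpha\bar U_k$. Equivalently, $\hat\Theta$ is the least squares coefficient of $x$ on $G$. The estimates $\hat\pi_k,\hat\phi_k,\hat\Psi$ are the class proportions, the class means of $U$, and the pooled covariance of $U$ with divisor $n$. Substitution gives $\hat\delta,\hat\gamma_k,\hat a_k$.

From the residuals $\hat e^i=\mathrm{vec}(\hat{\mathbf E}^i)=x^i-\hat\Theta G^i$, form
$$S=\frac1n\sum_{i=1}^n\hat e^i(\hat e^i)^\intercal,\qquad S_m=\frac1{np_{-m}}\sum_{i=1}^n\hat{\mathbf E}^i_{(m)}(\hat{\mathbf E}^i_{(m)})^\intercal,\qquad\hat\Sigma=\hat\rho\,S_M\otimes\cdots\otimes S_1.$$
The original proof works with $\hat\rho=1$. We also allow $\hat\rho=S_{11}/\prod_m(S_m)_{11}$, which sets the scale by matching the residual variance of the first entry.

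The estimate $\hat\beta$ minimizes
$$F(V)=\mathrm{tr}(V^\intercal\hat\Sigma V)-2\,\mathrm{tr}(V^\intercal\hat\delta)+\lambda|V|_1,\qquad V\in\mathbb R^{p\times(K-1)}, \tag{3.1}$$
and $\hat{\mathcal D}$ indexes its nonzero rows. The classifier maximizes the plug-in version $\hat\ell_k$ of (2.2), with $\hat\beta_1=0$. Its error rate given the training data is $R_n$.

# 4 Theory

As in the original analysis, $K,q,M$ are fixed and every $\Sigma_m$ has unit diagonal. The vectors $\phi_k$ are bounded, and the eigenvalues of $\Psi$ are bounded away from zero and infinity. Define
$$\varphi=\max\{\|\Sigma_{\mathcal D^c\mathcal D}\|_\infty,\|\Sigma_{\mathcal D\mathcal D}^{-1}\|_\infty\},\qquad b=\min_{j\in\mathcal D}\|\beta_{j\cdot}\|,\qquad L=|\beta|_1.$$
The unit diagonal implies $\varphi\ge1$. Let $A=\Sigma_{\mathcal D^c\mathcal D}\Sigma_{\mathcal D\mathcal D}^{-1}$, so that $\|A\|_\infty\le\varphi^2$. Let $T$ have rows $\beta_{j\cdot}/\|\beta_{j\cdot}\|$ for $j\in\mathcal D$. We use two of the original conditions.

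**(C1)** $\kappa:=|AT|_\infty<1$.

**(C2)** $\min_k\pi_k\ge c_1/K$ for a constant $c_1>0$.

Condition (C1) is the irrepresentable condition for the group lasso, and (C2) excludes vanishing classes. Unless stated otherwise, the positive constants $c,C$ depend only on $K,q,M,c_1$ and the bounds on $\phi_k$ and $\Psi$. Their values may change between occurrences.

**Theorem 1.** *Assume (C1) and (C2). Suppose that*
$$0<\lambda\le\frac b{8\varphi},\qquad\text{and, if }K\ge3,\qquad\lambda\le\frac{(1-\kappa)b}{4\varphi^3}. \tag{4.1}$$
*Then, with probability at least*
$$1-2p\exp\left\{-\frac{cn(1-\kappa)^2\lambda^2}{\varphi^4(1+L)^2}\right\}, \tag{4.2}$$
*the minimizer of (3.1) is unique, $\hat{\mathcal D}=\mathcal D$, and $|\hat\beta-\beta|_\infty\le\varphi\lambda$.*

**Theorem 2.** *Under the same assumptions, with probability at least (4.2), the conclusions of Theorem 1 hold together with $0\le R_n-R\le C(L\lambda)^{1/2}$.*

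We now compare these statements with those of Pan et al. (2019). Following Mai et al. (2019), their analysis treats $\varphi$, $\kappa$ and a quantity $\Delta\ge\max_k\|\beta_k\|_1$ as constants. In the rest of this section, $c$ and $C$ may depend on them too. Let $b_{\min}\le b$ be the smallest absolute value of a nonzero entry of $\beta$. For an unspecified constant $\psi$ and
$$0<\lambda<\min\{b_{\min}/(8\varphi),\ \psi(1-\kappa),\ 1\}, \tag{4.3}$$
their Theorems 2 and 3 give
$$\hat{\mathcal D}=\mathcal D,\qquad\max_k\|\hat\beta_k-\beta_k\|_\infty\le4\varphi\lambda,\qquad|R_n-R|\le C\lambda^{1/3}.$$
The failure probability obtained in Section G of their supplement is
$$2K\sum_{m=1}^Mp_m^2e^{-cnp_{-m}\lambda^2/d^2}+CKq^2p\,e^{-cn\lambda^2/(d^2q^2)}+2Kp\,e^{-cn\lambda^2}. \tag{4.4}$$

To recover these results, take any $\psi>0$ when $K=2$, and $\psi=b/(4\varphi^3)$ when $K\ge3$. Then (4.3) implies (4.1). Since $L\le(K-1)\Delta$, our failure probability is at most $2pe^{-cn\lambda^2}$, which is below the last term of (4.4) alone. Both error bounds follow, because $\lambda^{1/2}\le\lambda^{1/3}$ in the range (4.3). The original bounds on the eigenvalues of $\Sigma_m$ are not needed.

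The asymptotic statements follow as well. If
$$(\log p/n)^{1/2}\ll\lambda\ll b_{\min},\qquad\lambda\to0,$$
then (4.1) eventually holds and (4.2) tends to one. Hence $\Pr(\hat{\mathcal D}=\mathcal D)\to1$, while $|\hat\beta-\beta|_\infty$ and $R_n-R$ tend to zero in probability. This range contains the original one, whose lower end is $\{d^2\log(pd)/n\}^{1/2}$.

For $K\ge3$, our $\psi$ depends on the signal strength. The same is true in the original proof, where the display before (G.53) absorbs the reciprocal of a row norm into a generic constant. The following example, verified in Appendix A, shows that the theorem is false if $\psi$ is read as independent of the signal strength.

**Example 1.** Let $K=3$ with equal class probabilities, $(p_1,p_2)=(3,1)$, $\alpha=0$, and $U\sim N(0,1)$ independent of $Y$. For $\tau=0.626$ and any $0<\lambda<1$, set $\mu_1=0$ and $\mu_k=\Sigma\beta_k$, where
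$$\Sigma=\begin{pmatrix}1&1/4&5\tau/4\\1/4&1&5\tau/4\\5\tau/4&5\tau/4&1\end{pmatrix},\qquad\beta=\lambda\begin{pmatrix}24.32&18.4\\24.32&-18.4\\0&0\end{pmatrix}.$$
Then $\varphi$ and $\kappa<1$ do not depend on $\lambda$, all parameters are bounded, and $\lambda<b_{\min}/(8\varphi)$. For any prescribed $\psi$, condition (4.3) therefore holds once $\lambda$ is small. Yet for each fixed $\lambda$, $\Pr(\hat{\mathcal D}=\mathcal D)\to0$ as $n\to\infty$.

# 5 Discussion

The probability bound (4.2) involves the total signal $L$ in place of the sparsity $d$. Sparsity still restricts the choice of $\lambda$, since $b\le L/d$. Theorem 1 also allows $L$ to diverge. If only the individual coefficients are bounded, then $L=O(d)$. For fixed $\varphi$ and $\kappa$, the failure probability is then at most $2p\exp(-c'n\lambda^2/d^2)$ for a constant $c'>0$, so selection remains consistent over the original range of $\lambda$.

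Our proof does not use the variance reduction obtained by averaging over tensor modes. That reduction benefits the estimator, but it is not needed to reach (4.4). We do not claim that our rates are optimal.

# A Technical Details for Example 1

Here $\mathcal D=\{1,2\}$ and $A=(\tau,\tau)$. The matrix $\Sigma$ is positive definite, because $\Sigma_{\mathcal D\mathcal D}$ is and the Schur complement is $1-5\tau^2/2>0$. Moreover,
$$\varphi=\max\{5\tau/2,\,4/3\}<2,\qquad b_{\min}=18.4\lambda>8\varphi\lambda,\qquad\kappa=\frac{2\tau\cdot24.32}{(24.32^2+18.4^2)^{1/2}}<0.999.$$

Consider (3.1) with $(\Sigma,\delta)$ in place of $(\hat\Sigma,\hat\delta)$. Let $Z_0$ have the unit rows $(0.8,0.6)$ and $(0.8,-0.6)$. Its columns are eigenvectors of $\Sigma_{\mathcal D\mathcal D}$ with eigenvalues $5/4$ and $3/4$, so
$$\beta_{\mathcal D}=30\lambda Z_0+\tfrac\lambda2\Sigma_{\mathcal D\mathcal D}^{-1}Z_0.$$
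This is the first-order condition for $V_{\mathcal D}=30\lambda Z_0$ to be the minimizer among matrices supported on $\mathcal D$. At that point, the third row of $(2/\lambda)(\delta-\Sigma V)$ is $AZ_0=(1.0016,0)$. Its norm exceeds one, so the point is not a global minimizer. The global minimizer thus has a nonzero third row.

By Lemma B.1 below, $(\hat\Sigma,\hat\delta)\to(\Sigma,\delta)$ in probability. Strong convexity then shows that $\hat\beta$ converges to the population minimizer. Hence $\Pr(3\in\hat{\mathcal D})\to1$. □

# B Technical Lemmas for Theorems 1 and 2

We use Bernstein's inequality in the following form (Vershynin 2018, Lemma 2.7.7 and Corollary 2.8.3). If $(\xi^i,\zeta^i)$ are i.i.d. pairs of real variables with sub-Gaussian norms at most $s$, then for some $c_s>0$ depending only on $s$,
$$\Pr\left(\Big|\frac1n\sum_{i=1}^n\xi^i\zeta^i-\mathrm E\,\xi^1\zeta^1\Big|>t\right)\le2e^{-c_snt^2},\qquad0<t\le1. \tag{B.1}$$

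**Lemma B.1.** *Assume (C2) and let $0<\epsilon\le1$. With probability at least $1-2pe^{-cn\epsilon^2}$, the matrix $\hat\Sigma$ is positive semidefinite,*
$$\|\hat\Sigma-\Sigma\|_{\max}\le\epsilon,\qquad|\hat\delta-\delta|_\infty\le\epsilon, \tag{B.2}$$
*and all entries of $\hat\Theta-\Theta$, $\hat\gamma_k-\gamma_k$ and $\hat a_k-a_k$ are at most $\epsilon$ in absolute value.*

**Proof of Lemma B.1.** The coordinates of the vector $(G,e)$ have bounded sub-Gaussian norms. Let $\mathcal E$ be the event that every entry of its sample second-moment matrix is within $t$ of its expectation. By (B.1),
$$\Pr(\mathcal E^c)\le2(p+K+q)^2e^{-cnt^2}\le(2p)^re^{-cnt^2}$$
for a constant $r\ge1$. A probability is at most its own $r$th root, so $\Pr(\mathcal E^c)\le2pe^{-cnt^2/r}$. It suffices to show that, on $\mathcal E$, all the errors are at most $Ct$ whenever $t$ is below a small constant. We may then take $t$ to be a small constant multiple of $\epsilon$.

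The eigenvalues of $\Gamma=\mathrm E\,GG^\intercal$ are bounded away from zero, since its quadratic form at $(y,u)\in\mathbb R^K\times\mathbb R^q$ is $\sum_k\pi_k(y_k+u^\intercal\phi_k)^2+u^\intercal\Psi u$. Its size is fixed, so its sample version $\hat\Gamma$ has a bounded inverse on $\mathcal E$. Let $Q=n^{-1}\sum_ie^i(G^i)^\intercal$. This matrix has mean zero, so $\|Q\|_{\max}\le t$. The least squares formulas
$$\hat\Theta-\Theta=Q\hat\Gamma^{-1},\qquad S=\frac1n\sum_{i=1}^ne^i(e^i)^\intercal-Q\hat\Gamma^{-1}Q^\intercal$$
show that $\|\hat\Theta-\Theta\|_{\max}$, $|\hat\delta-\delta|_\infty$ and $\|S-\Sigma\|_{\max}$ are at most $Ct$.

Index a tensor entry by $(j,u)$, where $j$ is its mode-$m$ index and $u$ collects the others. The unit diagonals give $\Sigma_{(j,u),(j',u)}=(\Sigma_m)_{jj'}$. Therefore
$$(S_m-\Sigma_m)_{jj'}=\frac1{p_{-m}}\sum_u(S-\Sigma)_{(j,u),(j',u)},$$
and $\|S_m-\Sigma_m\|_{\max}\le Ct$. In particular, $|\hat\rho-1|\le Ct$. Each entry of $\hat\Sigma$ is thus a product of $M+1$ factors, each within $Ct$ of its target in $[-1,1]$. This gives $\|\hat\Sigma-\Sigma\|_{\max}\le Ct$. Also, $\hat\Sigma$ is positive semidefinite because each $S_m$ is and $\hat\rho>0$.

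Finally, $\hat\pi_k$, $\hat\pi_k\hat\phi_k$ and $\hat\Psi+\sum_k\hat\pi_k\hat\phi_k\hat\phi_k^\intercal$ are blocks of $\hat\Gamma$. Hence $\hat\gamma_k$ and $\hat a_k$ are functions of $\hat\Gamma$ that have bounded derivatives near $\Gamma$ and equal $\gamma_k$ and $a_k$ at $\Gamma$. Their errors are at most $Ct$ as well. □

The second lemma is deterministic.

**Lemma B.2.** *Assume (C1) and (4.1). Suppose that $\hat\Sigma$ is positive semidefinite and that (B.2) holds with*
$$\epsilon=\frac{(1-\kappa)\lambda}{16\varphi^2(1+L)}. \tag{B.3}$$
*Then (3.1) has a unique minimizer $\hat\beta$, and*
$$\hat{\mathcal D}=\mathcal D,\qquad|\hat\beta-\beta|_\infty\le\varphi\lambda,\qquad|\Sigma(\hat\beta-\beta)|_\infty\le\lambda.$$

**Proof of Lemma B.2.** Since $db\le L$, (4.1) and (B.3) give
$$d\varphi\lambda\le L/8,\qquad d\varphi\epsilon\le1/128. \tag{B.4}$$
The eigenvalues of $\hat\Sigma_{\mathcal D\mathcal D}$ are at least $1/\varphi-d\epsilon>0$. Thus $F$ has a unique minimizer $\tilde\beta$ among matrices supported on $\mathcal D$. Put
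$$H=\tilde\beta-\beta,\qquad Z=\frac2\lambda(\hat\delta-\hat\Sigma\tilde\beta),\qquad W=\hat\delta-\delta-(\hat\Sigma-\Sigma)\tilde\beta.$$
The first-order conditions for $\tilde\beta$ say that $|Z_{\mathcal D}|_\infty\le1$, and that $Z_{j\cdot}=\tilde\beta_{j\cdot}/\|\tilde\beta_{j\cdot}\|$ whenever $\tilde\beta_{j\cdot}\ne0$. Because $\Sigma\beta=\delta$,
$$\Sigma H=W-\frac\lambda2Z. \tag{B.5}$$

*Rows in $\mathcal D$.* Write $h=|H|_\infty$ and $w=|W|_\infty$. As $H$ is supported on $\mathcal D$, (B.5), (B.2) and (1.1) give
$$h\le\varphi(w+\lambda/2),\qquad w\le\epsilon(1+L+dh).$$
Substituting the first inequality into the second and using (B.4), we get $w\le\epsilon(1+17L/16)+w/128$. Consequently,
$$w<2\epsilon(1+L)=\frac{(1-\kappa)\lambda}{8\varphi^2},\qquad h\le\varphi\lambda\le b/8. \tag{B.6}$$
So no row of $\tilde\beta_{\mathcal D}$ vanishes. If $K=2$, the rows are scalars with the correct signs, and $Z_{\mathcal D}=T$. If $K\ge3$, the inequality $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|v\|$ gives $|Z_{\mathcal D}-T|_\infty\le2\varphi\lambda/b$. By (4.1), in both cases
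$$|Z_{\mathcal D}-T|_\infty\le\frac{1-\kappa}{2\varphi^2}. \tag{B.7}$$

*Rows outside $\mathcal D$.* Since $(\Sigma H)_{\mathcal D^c}=A(\Sigma H)_{\mathcal D}$, identity (B.5) gives
$$Z_{\mathcal D^c}=AT+A(Z_{\mathcal D}-T)+\frac2\lambda(W_{\mathcal D^c}-AW_{\mathcal D}).$$
Using $\|A\|_\infty\le\varphi^2$ and $\varphi\ge1$ together with (B.6) and (B.7), we obtain
$$|Z_{\mathcal D^c}|_\infty\le\kappa+\frac{1-\kappa}2+\frac{4\varphi^2w}\lambda<1.$$

*Global optimality.* We have $\mathrm{tr}(Z^\intercal\tilde\beta)=|\tilde\beta|_1$. Expanding the quadratic therefore gives, for every $V$,
$$F(V)-F(\tilde\beta)=\mathrm{tr}\{(V-\tilde\beta)^\intercal\hat\Sigma(V-\tilde\beta)\}+\lambda\sum_j\big(\|V_{j\cdot}\|-\langle Z_{j\cdot},V_{j\cdot}\rangle\big).$$
Every term is nonnegative, and the sum is positive if $V$ has a nonzero row outside $\mathcal D$. Hence $\tilde\beta$ is the unique global minimizer. Its support and error were found above, and (B.5) gives $|\Sigma H|_\infty\le w+\lambda/2\le\lambda$. □

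# C Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Take $\epsilon$ as in (B.3). It is at most one because $\lambda\le L$. The event in Lemma B.1 then has probability at least (4.2), and Lemma B.2 applies on that event. □

**Proof of Theorem 2.** Fix training data in the same event, and take expectations over a new observation. Let $\eta_k=\Pr(Y=k\mid x,U)$, which is proportional to $\exp(\ell_k)$. Let $k^*$ maximize $\ell_k$ and let $\hat k$ maximize $\hat\ell_k$. Then
$$0\le\eta_{k^*}-\eta_{\hat k}=\eta_{k^*}\{1-\exp(\ell_{\hat k}-\ell_{k^*})\}\le\ell_{k^*}-\ell_{\hat k}\le\sum_k|\hat\ell_k-\ell_k|.$$
Taking expectations gives $0\le R_n-R\le\sum_k\mathrm E|\hat\ell_k-\ell_k|$.

Let $H_k=\hat\beta_k-\beta_k$. By Lemma B.2 and (B.4), $\|H_k\|_1\le L$ and $\|\Sigma H_k\|_\infty\le\lambda$. From (2.2),
$$\hat\ell_k-\ell_k=\big\{\hat a_k-a_k+(\hat\gamma_k-\gamma_k)^\intercal U+\hat\beta_k^\intercal(\hat v_k-v_k)\big\}+H_k^\intercal v_k.$$
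We have $\|\hat\beta_k\|_1\le2L$, and Lemma B.1 gives $\|\hat v_k-v_k\|_\infty\le\epsilon(1+\|U\|_1)$. The term in braces is therefore at most $\epsilon(1+2L)(1+\|U\|_1)$ in absolute value, and this bound has expectation at most $C\lambda$. For the last term, $v_k=e+\Sigma(\beta_Y-\beta_k/2)$, so
$$\mathrm E|H_k^\intercal v_k|\le(H_k^\intercal\Sigma H_k)^{1/2}+\tfrac32L\|\Sigma H_k\|_\infty\le(L\lambda)^{1/2}+\tfrac32L\lambda.$$
Thus $R_n-R\le C\{\lambda+L\lambda+(L\lambda)^{1/2}\}$. If $L\lambda\le1$, the conclusion follows because $\lambda\le L$. If $L\lambda>1$, it follows from $R_n-R\le1$. □

# References

Bach, F. R. (2008). Consistency of the group lasso and multiple kernel learning. *Journal of Machine Learning Research*, 9:1179–1225.

Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *Journal of the American Statistical Association*, 106:1566–1577.

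Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Gaynanova, I., Booth, J. G., and Wells, M. T. (2016). Simultaneous sparse estimation of canonical vectors in the $p\gg N$ setting. *Journal of the American Statistical Association*, 111:696–706.

Gaynanova, I. and Kolar, M. (2015). Optimal variable selection in multi-group sparse discriminant analysis. *Electronic Journal of Statistics*, 9:2007–2034.

Lee, J. D., Sun, Y., and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. *Electronic Journal of Statistics*, 9:608–642.

Mai, Q., Yang, Y., and Zou, H. (2019). Multiclass sparse discriminant analysis. *Statistica Sinica*, 29:97–111. arXiv:1504.05845.

Obozinski, G., Wainwright, M. J., and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Annals of Statistics*, 39:1–47.

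Pan, Y., Mai, Q., and Zhang, X. (2019). Covariate-adjusted tensor classification in high dimensions. *Journal of the American Statistical Association*, 114:1305–1319, with Supplementary Materials. arXiv:1805.04421.

Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202.
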